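# A ball–box theorem on the diffeomorphism group of the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the right-invariant distribution on $\mathrm{Diff}_0(S^1)$ spanned by $\cos\theta\,\partial_\theta$, $\sin\theta\,\partial_\theta$, $\cos2\theta\,\partial_\theta$ and $\sin2\theta\,\partial_\theta$, given by M Khajeh Salehani and I Markina (2012) as an example with dense orbits. We determine its subriemannian distance, at all scales, up to an absolute constant factor. At small scales the result is a ball–box theorem with infinitely many coordinates and unbounded weights. At large scales the distance is comparable to the reciprocal of a conformal modulus, and no finite family of real-analytic vector fields improves on it there by more than a constant factor depending on the family.

## 1 Introduction

A controllability theorem tells us which states a system can reach, but not at what cost. For driftless systems in finite dimensions, Lie brackets answer both questions. Rashevsky (1938) and Chow (1939) showed that a bracket generating distribution joins any two points of a connected manifold. The ball–box theorem adds that, in suitable local coordinates, the cost of reaching $(x_1,\dots,x_N)$ from the origin is comparable to $\max_n|x_n|^{1/\omega_n}$. Here $\omega_n$ is the length of the brackets needed to produce the $n$th direction; see (Nagel *et al* 1985) and (Bellaïche 1996). The usual proof composes one commutator of flows for each coordinate, and its constants depend on $N$ and on the weights.

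In infinite dimensions the general results concern density of orbits; see (Dudnikov and Samborski 1980), (Heintze and Liu 1999) and (Kipka and Ledyaev 2014). Khajeh Salehani and Markina (2012) stated such a theorem for convenient manifolds, and applied it in their Example 3.3 to the four vector fields above. Dalthorp and Pickrell (2014) proved density for subgroups generated by flows of single harmonics, and determined their relations.

Exact controllability on diffeomorphism groups was obtained by Agrachev and Caponigro (2009), Grong *et al* (2012) and Arguillère and Trélat (2017), for distributions of infinite rank. The work closest to ours is that of Arguillère (2016). He proves an estimate of ball–box type on Banach manifolds under a strong bracket condition of bounded step, and describes the general infinite-dimensional ball–box theorem as an open problem. In infinite dimensions a distribution of finite rank never satisfies his condition. We treat one such distribution, that of Khajeh Salehani and Markina.

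Let $M=\mathrm{Diff}_0(S^1)$ be the group of smooth orientation-preserving diffeomorphisms of the circle, written either in the angle $\theta$ or in $z=e^{i\theta}$. A curve $\phi_t$, $0\le t\le1$, is *horizontal* if
$$\partial_t\phi_t=v_t\circ\phi_t,\qquad v_t(\theta)=u_1\cos\theta+u_2\sin\theta+u_3\cos2\theta+u_4\sin2\theta, \tag{1}$$
with $u\in L^1([0,1],\mathbb R^4)$. Its length is $\int|u|\,dt$. Let $d(\phi,\psi)\in[0,\infty]$ be the infimum of the lengths of horizontal curves from $\phi$ to $\psi$. Clearly $d(\phi,\psi)=d(\mathrm{id},\psi\phi^{-1})$.

We attach two numbers to $\phi\in M$. Let $x_0\in(-\pi,\pi]$ be the mean of $\phi(\theta)-\theta$ modulo $2\pi$, and put
$$x_n=\frac1{2\pi}\int_0^{2\pi}e^{2i(\phi(\theta)-\theta)}e^{in\theta}\,d\theta\quad(n\ge1),\qquad \|\phi\|=\sup_{n\ge0}|x_n|^{1/\omega_n}, \tag{2}$$
where
$$\omega_0=2,\qquad\omega_1=\omega_2=1,\qquad\omega_n=\lfloor n/2\rfloor+1\quad(n\ge3).$$
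Note that $\|\phi\|\le\sqrt\pi$.

Next, let $\mathbb D$ be the unit disc. A *collar* is a doubly connected domain $\Omega\subset\mathbb D\setminus\{0\}$ with $\mathbb D\setminus\Omega$ compact. Its *modulus* is the number $\delta\in(0,\infty]$ for which $\Omega$ is conformally equivalent to $\{e^{-\delta}<|z|<1\}$. Let $\Lambda(\phi)$ be the infimum of $1/\delta$ over the collars to which $\phi$ extends as an injective holomorphic map into $\mathbb D\setminus\{0\}$. By reflection, $\Lambda(\phi)<\infty$ exactly when $\phi$ is real-analytic.

Our result, Theorem 3.1, is that
$$d(\mathrm{id},\phi)\asymp\|\phi\|\,(1+\Lambda(\phi))\qquad\text{for every }\phi\in M,$$
with absolute constants. In particular, small balls are comparable to the boxes $\{|x_n|\le\varepsilon^{\omega_n}\text{ for all }n\}$. We know of no earlier ball–box theorem for a distribution of finite rank on an infinite-dimensional manifold. The density theorems quoted above are not used.

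The proof starts from the fact that the fields (1) extend to $\mathbb D$ with at most one simple pole. Such fields occur in Loewner's equation and in Schiffer's interior variation; see (Duren 1983). For small targets we lead the pole around a region in which the conformal structure has been altered. This is combined with Koenigs' linearization (Milnor 2006) and with fragmentation, a device borrowed from the algebraic study of diffeomorphism groups (Banyaga 1997). For large targets we use the pole to pinch off the altered region. Section 2 develops the planar tools, and Section 3 transfers them to the circle and ends with an example.

## 2 Foundations: conformal sewing and fields with one pole

**Definition 2.1.** A *contour* is a positively oriented real-analytic embedding of $\mathbb R/2\pi\mathbb Z$ in $\mathbb C$. A family of contours or maps depending on $s\in[0,1]$ is *analytic* if it is jointly real-analytic in $s$ and its argument, the endpoints $s=0,1$ included.

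The following lemma is classical, as is the reduction to a Fredholm equation; cf. (Gakhov 1966). We give the proof because we need the dependence on the data.

**Lemma 2.2.** (Sewing). Let $\alpha,\beta$ be contours. There is a unique pair of functions $a,b$, holomorphic on the closed interior of $\alpha$ and the closed exterior of $\beta$ respectively, with
$$a\circ\alpha=b\circ\beta=:m,\qquad b(w)=w+O(1/w)\ \text{ at }\infty.$$
They map these domains conformally onto the two sides of the contour $m$. If $\alpha_s,\beta_s$ are analytic families, so are $m_s,a_s,b_s$, up to and across the contours.

*Proof of Lemma 2.2.* Gluing the interior of $\alpha$ to the exterior of $\beta$ by $\beta\alpha^{-1}$ gives a compact Riemann surface $\Sigma(\alpha,\beta)$. A pair as above is a meromorphic function on it with one simple pole. Hence it is unique, and it is an isomorphism onto the sphere.

For a contour $\gamma$, every real-analytic function $m(\theta)$ splits as $m^+_\gamma+m^-_\gamma$. The terms are the boundary values along $\gamma$ of a function holomorphic inside, and of one holomorphic outside and vanishing at $\infty$. By Cauchy's formula,
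$$m_\gamma^-(\theta)=-\frac1{2\pi i}\int\frac{m(\tau)-m(\theta)}{\gamma(\tau)-\gamma(\theta)}\,\gamma'(\tau)\,d\tau .$$
Therefore $m_\alpha^--m_\beta^-=Nm$, where
$$Nm(\theta)=\frac1{2\pi i}\int m(\tau)\,\partial_\tau\log\frac{\beta(\tau)-\beta(\theta)}{\alpha(\tau)-\alpha(\theta)}\,d\tau .$$
Here the quotient is real-analytic, has no zeros, and has winding number zero in $\tau$. Thus $N$ is compact on $C(S^1)$ and has real-analytic values.

Suppose $(I+N)m=c\beta$ with $c\in\{0,1\}$. Then $m$ is real-analytic and $m_\beta^+-c\beta=-m_\alpha^-$. The two sides define a holomorphic function on $\Sigma(\beta,\alpha)$ vanishing at $\infty$, so both are zero. Consequently
$$m=m_\alpha^+=c\beta+m_\beta^-.$$
For $c=0$ this defines a holomorphic function on $\Sigma(\alpha,\beta)$ vanishing at $\infty$, so $m=0$. Hence $I+N$ is invertible, and $c=1$ gives the pair, with
$$m=(I+N)^{-1}\beta,\qquad b(w)=w+\frac1{2\pi i}\int\frac{m(\tau)\beta'(\tau)}{w-\beta(\tau)}\,d\tau . \tag{3}$$

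For analytic families, $s\mapsto m_s\in C(S^1)$ is analytic by (3), and $m_s=\beta_s-N_sm_s$ gives joint analyticity. The assertion for $a_s,b_s$ follows from Cauchy's formula away from the contours, and from $a_s=m_s\alpha_s^{-1}$, $b_s=m_s\beta_s^{-1}$, with complex $\theta$, near them. Q.E.D.

**Lemma 2.3.** Let $\gamma_s$ be an analytic family of contours, and let $p_s$ be a point inside $\gamma_s$ depending analytically on $s$. The Riemann maps $R_s$ of the interiors onto $\mathbb D$, with $R_s(p_s)=0$ and $R_s'(p_s)>0$, form an analytic family up to and across $\gamma_s$.

*Proof of Lemma 2.3.* Sew $\alpha=\gamma_s$ to $\beta=1/\overline{(\gamma_s-p_s)}$. With $q=R_s'(p_s)$, the pair is $qR_s(w)$ and $q/\overline{R_s(p_s+1/\bar w)}$, up to a common additive constant. So $R_s=(a_s-a_s(p_s))/\sqrt{a_s'(p_s)}$. Q.E.D.

We write a dot for $d/ds$. A family $Q_s$ of conformal maps carries solutions of $\dot\xi=Z_s(\xi)$ to solutions for the field $Q_*Z$ defined by
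$$(Q_*Z)_s\circ Q_s=\partial_sQ_s+Q_s'Z_s .$$
This operation respects composition. Suppose that, in terms of $x=\xi-o_s$,
$$Z_s=\mu/x+\lambda+O(x),\qquad Q_s=p_s+q_1x+q_2x^2+O(x^3).$$
With $w=Q_s(\xi)$ we have $1/x=q_1/(w-p_s)+q_2/q_1+O(x)$ and $(\partial_sQ_s)(o_s)=\dot p_s-q_1\dot o_s$. Hence $Q_*Z=\tilde\mu/(w-p_s)+\tilde\lambda+O(w-p_s)$, where
$$\tilde\mu=\mu q_1^2,\qquad\tilde\lambda-\dot p_s=(\lambda-\dot o_s)q_1+3\mu q_2. \tag{4}$$

**Lemma 2.4.** Let $\alpha$ be a fixed contour. Let an analytic family $\beta_s$ satisfy $\partial_s\beta_s=Z_s\circ\beta_s$, where $Z_s(\xi)=\lambda_s+\mu_s/(\xi-o_s)$ and $o_s$ lies outside $\beta_s$. If $a_s,b_s$ is the sewing pair, then
$$(b_*Z)_s(w)=\lambda_s+\frac{\mu_s\,b_s'(o_s)^2}{w-b_s(o_s)}.$$

*Proof of Lemma 2.4.* Differentiating $a_s\circ\alpha=b_s\circ\beta_s$ shows that $b_*Z$ agrees on $m_s$ with $(\partial_sa_s)\circ a_s^{-1}$, which is holomorphic inside $m_s$. So $b_*Z$ extends meromorphically to the plane. Its only possible pole is described by (4), and it tends to $\lambda_s$ at $\infty$ by (3). Q.E.D.

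From now on $\eta>0$ is a small parameter. Implied constants, neighbourhoods of $\infty$ and the smallness required of $\eta$ depend only on the implied constants in the hypotheses.

**Definition 2.5.** A map depending on $\eta$ is *cheap* if, on a neighbourhood of $\infty$ in the sphere independent of $\eta$, it is the time-one map of an equation
$$\dot w=c_0+c_1w+c_2w^2+\mu/w,\qquad\int_0^1(|c_0|+|c_1|+|c_2|)\,ds=O(\eta),\quad\int_0^1|\mu|\,ds=O(1), \tag{5}$$
with piecewise analytic complex coefficients.

In the coordinate $v=1/w$, equation (5) reads
$$\dot v=-(c_2+c_1v+c_0v^2+\mu v^3). \tag{6}$$
Thus $|v(s)|\le2|v(0)|+O(\eta)$ for $v(0)$ in a fixed small disc. It follows that inverses of cheap maps, and compositions of boundedly many, are cheap. Möbius maps within $O(\eta)$ of the identity are cheap. Conjugation by a fixed map $w\mapsto w_0w$ preserves cheapness.

We recall the measurable Riemann mapping theorem in the following form; see (Ahlfors 1966, Chapter V).

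**Lemma 2.6.** Let $\nu$ be measurable, supported in a fixed disc, with $\|\nu\|_\infty\le1/2$. The equation $f_{\bar w}=\nu f_w$ has a unique quasiconformal solution $f^\nu:\mathbb C\to\mathbb C$ with $f^\nu(w)=w+O(1/w)$, and $\sup|f^\nu(w)-w|\le C\|\nu\|_\infty$. Any continuous $W^{1,2}_{\rm loc}$ solution on an open set is a holomorphic function of $f^\nu$.

The next lemma accounts for the different weights of odd and even harmonics.

**Lemma 2.7.**

(i) Let $g$ be even and holomorphic on $\{|w|>1\}\cup\{\infty\}$, with $g=O(\eta)$ on $|w|\ge2$. There is a cheap map, holomorphic on $|w|>5$, which equals $w+g(w)+O(\eta^2)$ there.

(ii) If $\nu$ is supported in $12\le|w|\le13$ and $\|\nu\|_\infty=O(\eta^2)$, then $f^\nu$ is cheap.

*Proof of Lemma 2.7.* Let $\iota(w)=-w$, and write $[F]=\iota F\iota F^{-1}$. We also use the coordinate $y=(w+1)/(w-1)$, in which $\iota(y)=1/y$ and $w=\infty$ is $y=1$. If a map is holomorphic and equal to $w+O(\eta^k)$ on $|w-1|>1/7$, then in this coordinate it equals $y+O(\eta^k)$ on $|y|<12$.

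**Claim 2.7.1.** If $F$ is holomorphic and $F(y)=y+O(\eta)$ on $|y|<10$, then $[F]$ is cheap.

*Proof of Claim 2.7.1.* The map $F$ is injective on $|y|<9$. The Möbius map $L$ with the same 2-jet as $F$ at $y=1$ is within $O(\eta)$ of the identity, and $[F]=(\iota L\iota)[L^{-1}F]L^{-1}$. So we may assume that $F(w)=w+O(1/w)$ at $\infty$.

We now work in the $w$-plane. The set $U=\{|y|\ge5\}$ is the disc with diameter $[2/3,3/2]$, and it lies in $|\arg w|<\pi/4$. Its image under squaring therefore lies inside the circle $P(s)=c(1-e^{2\pi is})$, for a fixed large $c>0$. Put
$$\xi_s(w)=(w^2-P(s))^{1/2},\qquad\xi_0(w)=w,$$
continued in $s\in[0,1]$. This solves $\dot\xi=\mu_s/\xi$ with $\mu_s=-\dot P/2$. For large $|w|$ we have $\xi_1(w)=w$. Near $U$, each $\xi_s$ is univalent and omits $0$, and $\xi_1(w)=-w$.

Let $\beta_0$ be the boundary contour of $U$, and sew $\alpha=F\circ\beta_0$ to $\beta_s=\xi_s\circ\beta_0$. By uniqueness,
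$$b_0=F,\qquad b_1=\iota F\iota.$$
If $\alpha$ were $\beta_0$, the sewing pair would be $(\xi_s,\mathrm{id})$. Replacing $\beta_0$ by $\alpha$ changes the kernel of $N_s$ by $O(\eta)$, uniformly in $s$. So (3) gives $m_s=\beta_s+O(\eta)$, and $b_s=\mathrm{id}+O(\eta)$ outside $\beta_s$ by the maximum principle. A fixed disc about $0$ lies outside every $\beta_s$. Hence
$$b_s(\xi)=p_s+q_1\xi+q_2\xi^2+\cdots,\qquad p_s=O(\eta),\quad q_1=O(1),\quad q_2=O(\eta).$$

For large $|w|$, the curve $w_s=b_s(\xi_s(F^{-1}(w)))$ runs from $w$ to $[F](w)$. By Lemma 2.4, $\dot w_s=\mu_sq_1^2/(w_s-p_s)$. By (4), $\dot p_s=-3\mu_sq_2=O(\eta)$. Thus $w_s-p_s$ solves an equation (5). The translations by $p_0$ and $p_1$ are cheap, and the claim follows. Q.E.D.

**Claim 2.7.2.** If $f$ is holomorphic and $f(y)=y+O(\eta^2)$ on $|y|<12$, then $f$ is cheap.

*Proof of Claim 2.7.2.* We work in the coordinate $y$. After composing with an affine map within $O(\eta^2)$ of the identity, we have $f(y)=y+O(\eta^2|y|^2)$. Put $r=1-\eta$ and $G=rf$. Then $|G(y)|\le(1-3\eta/4)|y|$, so the iterates of $G$ satisfy
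$$|r^{-n-1}G^{n+1}-r^{-n}G^n|\le C\eta^2r^{-n}(1-3\eta/4)^{2n}\le C\eta^2(1-\eta/4)^n .$$
Therefore $H=\lim r^{-n}G^n$ exists on $|y|<12$, equals $y+O(\eta)$, and satisfies $H\circ G=rH$.

Both $F=H^{-1}$ and $F_1(y)=F(r^{-1/2}y)$ satisfy the hypothesis of Claim 2.7.1. Since $\iota(y)=1/y$, near $y=1$ we have
$$[F]^{-1}[F_1]=(F\iota F^{-1})(F_1\iota F_1^{-1})=F\circ(rF^{-1})=G .$$
So $G$ is cheap, and so is $f=r^{-1}G$. Q.E.D.

To prove (i), divide the circle $|w|=2$ into a fixed finite number of arcs, each contained in a disc $|w-w_j|<|w_j|/8$. Cauchy's formula gives $g=g(\infty)+\sum g_j$, where $g_j$ is holomorphic off the $j$th arc and is $O(\eta)$ on $|w-w_j|>|w_j|/7$. Let $F_j=\mathrm{id}-g_j/2$. Claim 2.7.1, after scaling $w_j$ to $1$, shows that $[F_j]$ is cheap. On $|w|>4$,
$$[F_j](w)=w+\tfrac12\bigl(g_j(w)+g_j(-w)\bigr)+O(\eta^2).$$
Compose these maps and translate by $g(\infty)$. Since $g$ is even, the result is as required.

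To prove (ii), cover the annulus by a fixed finite number of discs $D_j=\{|w-w_j|<|w_j|/8\}$. Let $\nu_j$ equal $\nu$ on $D_1\cup\dots\cup D_j$ and zero elsewhere, with $\nu_0=0$. Then $f^\nu$ is the composition of the maps $f^{\nu_j}\circ(f^{\nu_{j-1}})^{-1}$. By Lemma 2.6, the $j$th of these equals $w+O(\eta^2)$ and is holomorphic on $|w-w_j|>|w_j|/7$. It is cheap by Claim 2.7.2. Q.E.D.

## 3 Controllability and its cost

We return to the system (1), with $\|\phi\|$ and $\Lambda(\phi)$ as defined in Section 1.

**Theorem 3.1.** There is an absolute constant $C$ such that, for every $\phi\in\mathrm{Diff}_0(S^1)$,
$$C^{-1}\|\phi\|(1+\Lambda(\phi))\le d(\mathrm{id},\phi)\le C\|\phi\|(1+\Lambda(\phi)).$$
When finite, the upper bound is met by a curve with piecewise analytic controls. Moreover, for all sufficiently small $\varepsilon>0$,
$$\{\phi:|x_n|\le(\varepsilon/C)^{\omega_n}\ \forall n\}\subset\{\phi:d(\mathrm{id},\phi)\le\varepsilon\}\subset\{\phi:|x_n|\le(C\varepsilon)^{\omega_n}\ \forall n\}.$$

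Let $T_\kappa$ be the rotation by $\kappa$. Composition with $T_\kappa$ on the left preserves horizontal curves and their lengths. The fields $\cos\theta\,\partial_\theta$ and $\sin\theta\,\partial_\theta$ generate the three-dimensional Möbius group of $\mathbb D$. The classical ball–box theorem in that group gives
$$d(\mathrm{id},T_\kappa)\le C_0|\kappa|^{1/2}\qquad(|\kappa|\le\pi), \tag{7}$$
with piecewise constant controls.

The following lemma converts planar motions into horizontal curves.

**Lemma 3.2.** Let $\gamma_s,p_s,R_s$ be as in Lemma 2.3, and put $\phi_s=R_s\circ\gamma_s\in M$. Suppose that $\partial_s\gamma_s=W_s\circ\gamma_s$ for $0<s\le1$, where $W_s$ is holomorphic in $\mathbb C$ apart from at most a simple pole at $p_s$. Write
$$(R_*W)_s(z)=A_s/z+B_s+O(z).$$
Then $\phi_0$ is joined to $T_\kappa\phi_1$, for some $\kappa$, by a horizontal curve with analytic controls and length at most $2\int_0^1(|A_s|+|B_s|)\,ds$.

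*Proof of Lemma 3.2.* The angular velocity field $v_s$ of $\phi_s$ is an analytic family. For $s>0$ it is the restriction to the circle of $(R_*W)_s(z)/(iz)$, whose only possible pole in the closed disc is at $0$. Since $v_s$ is real,
$$v_s(\theta)=e_s+2\,\mathrm{Re}\,(-iB_se^{-i\theta}-iA_se^{-2i\theta}),\qquad e_s\in\mathbb R.$$
Take $\kappa(s)=-\int_0^se_t\,dt$. The curve $T_{\kappa(s)}\phi_s$ is horizontal, with speed $2(|A_s|^2+|B_s|^2)^{1/2}$. Q.E.D.

We begin with the lower bounds.

**Proposition 3.3.** For every $\phi\in M$,
$$\|\phi\|\le11\,d(\mathrm{id},\phi),\qquad\Lambda(\phi)\le C(1+d(\mathrm{id},\phi)).$$
The second inequality holds for the distance defined by any finite family of real-analytic vector fields on $S^1$, with $C$ depending on the family.

*Proof of Proposition 3.3.* Let a horizontal curve of length $L$ join $\mathrm{id}$ to $\phi$. For the first inequality we may assume $L\le1/6$, since $\|\phi\|\le\sqrt\pi$. The fields $v_t$ have mean zero, and
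$$\int_0^1|v_t(\phi_t(\theta))-v_t(\theta)|\,dt\le2L^2.$$
Hence $|x_0|\le2L^2$.

Put $X_t=v_t\partial_\theta$. Repeated integration of (1) gives
$$e^{2i\phi(\theta)}=\sum_{k\ge0}\ \int_{0<t_k<\dots<t_1<1}X_{t_k}\cdots X_{t_1}e^{2i\theta}\,dt .$$
After $j$ of the operators have acted, all frequencies have modulus at most $2+2j$. So the moduli of the Fourier coefficients of the $k$th term sum to at most
$$\frac{(\sqrt2L)^k}{k!}\prod_{j<k}(2+2j)\le(3L)^k.$$
The same bound holds for the supremum of the remainder, which justifies the expansion.

Now $x_n$ is the coefficient of frequency $2-n$, and only terms with $k\ge n/2$ contribute to it. If $n\ge4$ and $k=n/2$, every operator must lower the frequency by two. The first then produces a constant, which the second annihilates. Thus only $k\ge\omega_n$ contribute, and $|x_n|\le2(3L)^{\omega_n}$. This gives $\|\phi\|\le6L$.

For the second inequality we show that
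$$\Lambda(\psi\phi)\le\Lambda(\psi)+\Lambda(\phi). \tag{8}$$
Let $\Omega_1,\Omega_2$ be collars admissible for $\phi,\psi$, with moduli $\delta_1,\delta_2$. The complements in $\mathbb D$ of $\phi(\Omega_1)$ and $\Omega_2$ are continua containing $0$, so their union is connected. The component $\Omega$ of $\phi(\Omega_1)\cap\Omega_2$ adjacent to the circle is therefore a collar, and $\phi^{-1}(\Omega)$ is admissible for $\psi\phi$.

For a collar of modulus $\delta$, the number $2\pi/\delta$ is the infimum of the Dirichlet integrals of Lipschitz functions $\overline{\mathbb D}\to[0,1]$ equal to $0$ on $S^1$ and to $1$ on the inner continuum. Take the maximum of two such functions for $\phi(\Omega_1)$ and $\Omega_2$, and set it equal to $1$ on $\mathbb D\setminus\Omega$. This shows that the modulus of $\Omega$ satisfies $1/\delta\le1/\delta_1+1/\delta_2$. Conformal invariance of the modulus gives (8).

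Finitely many real-analytic fields extend to a common strip $|\mathrm{Im}\,\theta|\le\delta_0$, on which $|\mathrm{Im}\,v_t(\theta)|\le C'|u(t)|\,|\mathrm{Im}\,\theta|$. By Gronwall's inequality, the flow of a control of length at most one is defined on $|\mathrm{Im}\,\theta|<\delta_0e^{-C'}$. It is holomorphic there, is injective modulo $2\pi$, and preserves the sign of $\mathrm{Im}\,\theta$. Its endpoint thus has $\Lambda\le e^{C'}/\delta_0$. Cut the given curve into at most $L+1$ such pieces and apply (8). Q.E.D.

**Proposition 3.4.** There is $\varepsilon_0>0$ such that $\|\phi\|\le\varepsilon$ and $0<\varepsilon\le\varepsilon_0$ imply $d(\mathrm{id},\phi)\le C\varepsilon$.

*Proof of Proposition 3.4.* Put $\eta=\sqrt\varepsilon$ and $\rho=K\eta$. The constant $K\ge1$ will be chosen in Step 3. The implied constants in Steps 1 and 2 do not depend on it, provided $15\rho\le1/2$.

*Step 1: rescaling the target.* On the circle write
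$$(\phi(z)/z)^2=\Psi_++\Psi_-,\qquad\Psi_-=\sum_{n\ge1}x_nz^{-n},$$
where $\Psi_+$ is holomorphic in $\mathbb D$ and continuous on its closure. On the circle $\Psi_-=O(\varepsilon)$, so $\Psi_+$ has modulus $1+O(\varepsilon)$ and winding number zero. Hence $\Psi_+$ has no zeros and $\log|\Psi_+|=O(\varepsilon)$ in $\mathbb D$. It follows that $\Psi_+=\Psi_+(0)(1+O(\varepsilon))$ on $|z|\le1/2$.

Since $\omega_n\ge n/2$, we have $|\Psi_-|\le1/3$ on $|z|\ge4\eta$. For a suitable branch of $\Psi_+^{1/2}$, the formula
$$\phi(z)=z\,\Psi_+^{1/2}(1+\Psi_-/\Psi_+)^{1/2}$$
therefore extends $\phi$ holomorphically to $4\eta<|z|<1$. Set
$$\sigma=\Psi_+^{1/2}(0),\qquad\hat\phi(w)=\frac{\phi(\rho w)}{\sigma\rho},\qquad\hat x_n=\frac{x_n}{\sigma^2\rho^n}.$$
Then $|\hat x_2|\le2$, while $|\hat x_n|\le2\eta$ for odd $n$ and $|\hat x_n|\le2\eta^2$ for even $n\ge4$. With the even function $g(w)=\frac12\sum_{n\text{ odd}}\hat x_nw^{1-n}$, this gives
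$$\hat\phi(w)^2=w^2+\hat x_2+2wg(w)+O(\eta^2)\qquad(6\le|w|\le15). \tag{9}$$

*Step 2: an exact planar representative.* Let $f_1$ be the cheap map given by Lemma 2.7(i) for $g$. The map $f_0(w)=w(1+\hat x_2w^{-2})^{1/2}$ is cheap, being the time-one map of $\dot w=\hat x_2/(2w)$. Put $f=f_0\circ f_1$.

We have $|f(w)-w|\le1/2$ on $|w|\ge6$. So $f$ is univalent on $|w|\ge10$, and the image of this set contains $|w|\ge11$. By (9), the map $k=\hat\phi\circ f^{-1}$ equals $w+O(\eta^2)$ on $11\le|w|\le14$.

Fix a smooth function $\chi$ equal to $0$ on $|w|\le12$ and to $1$ on $|w|\ge13$. Then
$$\tilde k=w+\chi\cdot(k-w)$$
is defined on the whole interior of the contour $f(e^{i\theta}/\rho)$. It solves a Beltrami equation whose coefficient $\nu$ satisfies the hypothesis of Lemma 2.7(ii). Since $f^\nu(0)=O(\eta^2)$, the map
$$E=f^\nu\circ f-f^\nu(0)$$
is cheap.

The function $\sigma\rho\,\tilde k\circ(f^\nu-f^\nu(0))^{-1}$ is holomorphic inside the contour $E(e^{i\theta}/\rho)$ and vanishes at $0$. Its boundary value at $E(e^{i\theta}/\rho)$ is $\phi(e^{i\theta})$. By the argument principle it is a Riemann map onto $\mathbb D$.

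*Step 3: return to the circle.* Take an equation (5) for $E$, with its two integrals bounded by $C_1\eta$ and $C_1$, where $C_1\ge1$. Choose $K=4C_1$. Let $\gamma_s(\theta)$ be the solution starting at $e^{i\theta}/\rho$.

By (6), as long as $|v|\le2\rho$, the quantity $v=1/\gamma_s(\theta)$ changes by at most $C_1\eta+8C_1\rho^3$. This is less than $\rho/2$ for small $\eta$. So the $\gamma_s$ form a piecewise analytic family of contours, each surrounding the disc $|w|\le1/(2\rho)$.

The Riemann maps $R_s=q_1w+q_2w^2+\cdots$ therefore satisfy $|q_1|\le2\rho$ and $|q_2|\le4\rho^2$. By (4),
$$|A_s|+|B_s|=|\mu q_1^2|+|c_0q_1+3\mu q_2|\le16\rho^2|\mu|+2\rho|c_0|,$$
which has integral $O(\varepsilon)$. Here $\phi_0=\mathrm{id}$, and by Step 2 the map $\phi_1$ is $\phi$ followed by a rotation. Applying Lemma 3.2 on each piece, we obtain $d(\mathrm{id},T_\kappa\phi)=O(\varepsilon)$ for some $|\kappa|\le\pi$.

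Proposition 3.3 gives $x_0(T_\kappa\phi)=O(\varepsilon^2)$. Since $x_0(T_\kappa\phi)\equiv x_0(\phi)+\kappa$ modulo $2\pi$ and $|x_0(\phi)|\le\varepsilon^2$, we have $\kappa=O(\varepsilon^2)$. By (7), this rotation is removed at cost $O(\varepsilon)$. Q.E.D.

**Proposition 3.5.** For every $\phi\in M$, we have $d(\mathrm{id},\phi)\le24\pi\Lambda(\phi)+4C_0$.

*Proof of Proposition 3.5.* Uniformizing an admissible collar of modulus $\delta$, we write $\phi=gf^{-1}$, where $f,g\in M$ extend to univalent maps of $\{e^{-\delta}<|z|<1\}$ into $\mathbb D\setminus\{0\}$. Fix $0<h<\delta/2$. We shall find $\psi_h\in M$, depending only on $h$, such that
$$d(\psi_h,f)\le6\pi/h+2C_0. \tag{10}$$
The same bound then holds for $g$. Since $d(\mathrm{id},\phi)=d(f,g)$, the proposition follows on letting $h\to\delta/2$.

*Step 1: pinching off the interior.* For $0<s\le1$, the function $J_s(\xi)=(\xi+s)^2/\xi$ is invariant under $\xi\mapsto s^2/\xi$, and maps $|\xi|>s$ conformally onto $\mathbb C\setminus[0,4s]$. For $|\zeta|>1$ and $0\le s\le1$, put
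$$\Phi_s(\zeta)=\tfrac14J_1(\zeta)\Bigl(1+\sqrt{1-4s/J_1(\zeta)}\Bigr)^2,$$
with the principal root. This is an analytic family of univalent maps, and
$$J_s\circ\Phi_s=J_1,\qquad|\Phi_s|>s,\qquad\Phi_0=J_1,\qquad\Phi_1=\mathrm{id}.$$
Differentiating $J_s(\xi)=\mathrm{const}$ shows that, for $s>0$, both $\Phi_s(\zeta)$ and $s^2/\Phi_s(\zeta)$ solve
$$\dot\xi=Z_s(\xi):=-2-\frac{2s}{\xi-s}. \tag{11}$$

Sew $\alpha(\theta)=f(e^{-2h+i\theta})$ to $\beta_s(\theta)=1/\Phi_s(e^{h-i\theta})$, obtaining $a_s,b_s,m_s$. For $s>0$, the exterior sewing map for $\alpha$ and $s^2\beta_s$ is $\tilde b_s(\xi)=s^2b_s(\xi/s^2)$. By (3),
$$\tilde b_s(\xi)=\xi+\frac{s^4}{2\pi i}\int\frac{m_s\beta_s'}{\xi-s^2\beta_s}\,d\tau,\qquad p_s:=\tilde b_s(s)=s+\frac{s^3}{2\pi i}\int\frac{m_s\beta_s'}{1-s\beta_s}\,d\tau .$$
Since $|s\beta_s|<1$, both $p_s$ and the contours
$$\gamma_s(\theta)=\tilde b_s(\Phi_s(e^{h+i\theta}))$$
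are analytic on all of $[0,1]$.

For $s>0$, the closed exterior of $\gamma_s$ is $\tilde b_s\Phi_s(\{|\zeta|\ge e^h\})$. It omits $p_s$, because $\tilde b_s$ is injective on $|\xi|\ge s$. At $s=0$, the contour $\gamma_0=J_1(e^{h+i\theta})$ is an ellipse and $p_0=0$ is one of its foci. By Lemma 2.4, we may therefore apply Lemma 3.2 with $W=\tilde b_*Z$.

The initial point $\psi_h:=\phi_0$ depends only on $h$. At $s=1$, the map $a_1$ inside $\alpha$ and the map $b_1(e^hf^{-1}(\cdot))$ between $\alpha$ and $S^1$ fit together. They form a conformal map of $\mathbb D$ onto the interior of $\gamma_1$, sending $f(e^{i\theta})$ to $\gamma_1(\theta)$ and $f(e^{-h})$ to $p_1$. Thus $\phi_1f^{-1}$ is a Möbius map taking $f(e^{-h})$ to $0$.

*Step 2: the length.* For $s>0$, write $Q=R_s\circ\tilde b_s=q_1x+q_2x^2+\cdots$, where $x=\xi-s$. By (4) and (11),
$$A_s=-2sq_1^2,\qquad B_s=-3(q_1+2sq_2).$$
Let $\mathcal E$ be the interior of the ellipse $\gamma_0$. Then $J_s^{-1}(\mathcal E)$ is the region between $s^2\beta_s$ and $\Phi_s(e^{h+i\theta})$, on which $Q$ is holomorphic and $|Q|<1$. The formulas
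$$S(J_s(\xi))=Q(\xi)+Q(s^2/\xi),\qquad\Pi(J_s(\xi))=Q(\xi)\,Q(s^2/\xi)$$
define holomorphic functions on $\mathcal E$, with $|S|\le2$ and $|\Pi|\le1$. We have
$$J_s(\xi)-4s=x^2/s+O(x^3),\qquad s^2/\xi-s=-x+x^2/s+O(x^3).$$
Comparing coefficients gives $A_s=2\Pi'(4s)$ and $B_s=-3S'(4s)$. By Cauchy's estimate,
$$|A_s|+|B_s|\le8/\mathrm{dist}(4s,\partial\mathcal E).$$
If $4s=2+2\cos t$, then
$$|\gamma_0(\theta)-4s|^2=4(\cos\theta-\cosh h\cos t)^2+4\sinh^2h\,\sin^2t\ge16h^2s(1-s).$$
So the curve given by Lemma 3.2 has length at most
$$\frac4h\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\frac{4\pi}h .$$

*Step 3: the Möbius correction.* Give $\mathbb D$ the metric $2|dz|/(1-|z|^2)$. The Schwarz–Pick lemma, applied to $x\mapsto f(e^{-h+i\theta+x})$ on $|x|<h$, shows that the loop $f(e^{-h+i\theta})$ has length at most $4\pi/h$. It therefore lies in the closed hyperbolic disc of radius $2\pi/h$ about $f(e^{-h})$. Since the loop surrounds $0$, this disc contains $0$.

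Hence $T_\kappa\phi_1f^{-1}$ is a rotation composed with a translation of length at most $2\pi/h$ along a diameter. The flow of $\sin(\theta-\theta_0)\partial_\theta$, for a suitable $\theta_0$, performs this translation at unit speed. The rotation costs at most $2C_0$ by (7). This proves (10). Q.E.D.

*Proof of Theorem 3.1.* Write $d=d(\mathrm{id},\phi)$. If $\|\phi\|=0$, then $d=0$ by Proposition 3.4, so $\phi=\mathrm{id}$. Otherwise Proposition 3.3 gives
$$\|\phi\|(1+\Lambda(\phi))\le C\|\phi\|(1+d)\le C(11+\sqrt\pi)\,d .$$
The upper bound follows from Proposition 3.4 if $\|\phi\|\le\varepsilon_0$, and from Proposition 3.5 if $\|\phi\|>\varepsilon_0$. All the curves constructed there have piecewise analytic controls. The two inclusions follow from Propositions 3.4 and 3.3 respectively. Q.E.D.

The theorem shows that the endpoints of horizontal curves from the identity are exactly the real-analytic elements of $M$. Propositions 3.3 and 3.5 also limit what a different choice of fields can gain.

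**Corollary 3.6.** Let $d'$ be the distance defined by any finite family of real-analytic vector fields on $S^1$. There is a constant $C'$, depending on the family, such that $d(\phi,\psi)\le C'(1+d'(\phi,\psi))$ for all $\phi,\psi\in M$.

We close with an example showing the uniformity in the weights.

**Example 3.7.** Let $n\ge3$ and $\phi(\theta)=\theta+t\sin n\theta$, with $|t|^{1/\omega_n}\le\min(\varepsilon_0,1/4)$. Only the coordinates $x_{kn}$ with $k\ge1$ can be nonzero. Up to sign, $x_{kn}$ is the value at $2t$ of the Bessel function of order $k$, so $|x_{kn}|\le|t|^k$ and $|x_n|\ge|t|/2$. Since $\omega_{kn}\le k\omega_n$, we have $\frac12|t|^{1/\omega_n}\le\|\phi\|\le|t|^{1/\omega_n}$. Propositions 3.3 and 3.4 give
$$C^{-1}|t|^{1/(\lfloor n/2\rfloor+1)}\le d(\mathrm{id},\phi)\le C|t|^{1/(\lfloor n/2\rfloor+1)},$$
with $C$ independent of both $n$ and $t$.
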